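# Size-constrained 2-clustering in the Manhattan plane: all cluster sizes in $o(n^2)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that, for $n$ points in the plane under the $\ell_1$-norm, finds an optimal 2-clustering for every cluster size in $O(n^2(\log\log n)^7/\log n)$ time and $O(n)$ space. It runs on a real RAM and returns each solution as its weight and a description of constant size. The best previous bound known to us is $O(n^2\log n)$. We also reduce, in linear time, integer $(\min,+)$-convolution to this problem, and the detection of 4-term arithmetic progressions in $\{0,\dots,N\}$ to 2-clustering without size constraints.

**Keywords:** algorithms and data structures, clustering, cluster size constraints, Manhattan distance, linear decision trees.

## 1 Introduction

In distance clustering, a set of points has to be divided into groups whose members lie close to a common centre. With squared Euclidean distances this is the Minimum Sum-of-Squares Clustering problem. It is NP-hard for two clusters in arbitrary dimension [3], and for arbitrarily many clusters in the plane [16]. With the $\ell_1$-norm, means are replaced by medians.

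Applications often prescribe how large the clusters should be [8]. For two clusters, the *full* version of the size-constrained problem asks for an optimal solution for each possible size. Its output also settles the unconstrained problem and every problem with a set of admissible sizes.

Separation properties of size-constrained 2-clusterings were established in [7]. Bertoni, Goldwurm, Lin and Pini [6] solved the full version in the plane under the $\ell_1$-norm in $O(n^3\log n)$ time and $O(n)$ space. Lin, Bertoni and Goldwurm [15] lowered the time to $O(n^2\log n)$, which is the best published bound we know of.

In this paper we show that the full version can be solved in
$$O\!\left(n^2\,\frac{(\log\log n)^7}{\log n}\right)$$
time and $O(n)$ space on a real RAM (Theorem 3). To our knowledge this is the first $o(n^2)$ bound, both for the full version and for the unconstrained problem. It also yields an $o(n^{2d})$ algorithm for the full version in every fixed dimension $d\ge3$.

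The algorithm starts from a refinement of the separation result of [6]. We describe the candidate bipartitions by three integers. We then prove that, for every $r$, optimal solutions for all sizes lie in $O(n^2/r^2)$ cubes of side $O(r)$. A cube involves only $O(r)$ input points, and we solve it with a tabulated decision tree in time almost linear in $r$.

Tabulating small subproblems goes back to [4] and, for decision trees, to Fredman [12]. Grønlund and Pettie [13] combined it with monotone walks to solve 3SUM in $o(n^2)$ time. The trees we use are those of Kane, Lovett and Moran [14]. What we add is the reduction of the clustering problem to few small subproblems.

The saving is polylogarithmic, and we do not obtain a bound $O(n^{2-\varepsilon})$. Theorem 4 shows that such a bound would carry over, with the same exponent, to integer $(\min,+)$-convolution and to the detection of 4-term progressions in $\{0,\dots,N\}$. Progression detection was proposed as a source of hardness in [9] and applied to geometric problems in [11]. Polynomial savings for these two problems were found only recently, by algebraic methods [2, 1].

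## 2 Problem definition

This section fixes the notation, the form of the output and the model of computation.

Let $X$ consist of $n\ge4$ points $p=(x_p,y_p)$, with repetitions allowed, and put $s_p=x_p+y_p$. All norms are $\ell_1$-norms. An expression such as $\{s\le t\}$ denotes the set of points of $X$ satisfying the condition. The *weight* of $A\subseteq X$ is
$$W(A)=\min_{c\in\mathbb R^2}\sum_{p\in A}\|p-c\|,$$
and any minimizer is a *centroid* of $A$. The bipartition $\{A,X\setminus A\}$ has weight $w(A)=W(A)+W(X\setminus A)$.

**Definition 1 (Full 2-SCC-2 problem).** *Given $X$, find for every $k=1,\dots,\lfloor n/2\rfloor$ the value $\mathrm{OPT}(k)=\min\{w(A):|A|=k\}$ and a set attaining it.*

Listing all these sets would take quadratic time. Hence each is returned as $O(1)$ integers, from which it can be listed in $O(n)$ time. Our RAM can add, subtract and compare reals, and has the usual operations on integers of $O(\log n)$ bits.

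In Sections 3–5 we assume that each of $x$, $y$, $x+y$, $x-y$ takes $n$ distinct values on $X$. To enforce this, add $(h\epsilon,2h\epsilon)$ to the $h$-th point, treat $\epsilon$ as a positive infinitesimal, and compare lexicographically. The computation is then the same as for every sufficiently small real $\epsilon>0$. Since weights are continuous, the bipartitions found are optimal for $\epsilon=0$ too. The assumption and all weights are invariant under the eight symmetries of the square.

Centroids are coordinatewise medians, which has two consequences. First:

**(M)** If $c$ is a centroid of $A$, each open half-plane bounded by $x=c_1$ or $y=c_2$ contains between $|A|/2-1$ and $|A|/2$ points of $A$.

Second, for $p\in X$ let $\beta^x_A(p)=|A\cap\{x<x_p\}|-|A\cap\{x>x_p\}|$, and define $\beta^y_A(p)$ likewise. Then, as in [6, Proposition 1],
$$W(A)=\sum_{p\in A}\big(\operatorname{sgn}\beta^x_A(p)\cdot x_p+\operatorname{sgn}\beta^y_A(p)\cdot y_p\big).\tag{1}$$

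## 3 Separation results

Here we locate an optimal bipartition of each size, first geometrically and then in terms of ranks. We begin with a form of the Swapping Lemma of [6] that accounts for ties.

**Lemma 1.** *Let $A$ be optimal for size $k$, and let $a,b$ be centroids of $A$ and $X\setminus A$. Put $\Delta(p)=\|p-a\|-\|p-b\|$, and let $\theta$ be the $k$-th smallest value of $\Delta$ on $X$. Every $k$-set $A'$ with $\{\Delta<\theta\}\subseteq A'\subseteq\{\Delta\le\theta\}$ is optimal, and $a,b$ are centroids of $A'$ and $X\setminus A'$. Moreover, $A$ is one of these sets.*

*Proof.* The sets $A'$ are exactly the $k$-sets minimizing $\sum_{A'}\Delta$. Thus
$$w(A')\le\sum_{X}\|p-b\|+\sum_{A'}\Delta(p)\le\sum_{X}\|p-b\|+\sum_{A}\Delta(p)=w(A).$$
By optimality both inequalities are equalities, which gives all the claims. □

Below, $\prec$ stands for $<$ or $\le$, independently at each occurrence.

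**Theorem 1 (Separation).** *Let $2\le k\le n-2$. After a symmetry of the square, there is an optimal bipartition $\{A,B\}$ with sizes $k$ and $n-k$, in some order, with centroids $a,b$, and there are reals $t,u,v$ with $a_1+a_2<t<b_1+b_2$, such that*

- **(S)** $A=\{s\prec t,\ x\prec u\}\cup\{x\prec v\}$ *and* $v\le t-a_2$, *or*
- **(C)** $A=\{s\prec t,\ x\prec u,\ y\prec v\}$ *and* $v>a_2$.

*In both cases $u\ge t-a_2$, and at least one of $u=t-a_2$ and $b_1=t-a_2$ holds.*

*Proof.* Take an optimal $A$ of size $k$. Let $a,b$ be the coordinatewise medians of $A$ and $B$, using the midpoint of the two middle values for even sizes. If $a=b$, every $k$-set is optimal by Lemma 1, and we take the $k$ leftmost points instead. So, after reflections, $a_1\le b_1$, $a_2\le b_2$ and $a\ne b$.

Let $[x]$ be the point of $[a_1,b_1]$ nearest to $x$, and $[y]$ the point of $[a_2,b_2]$ nearest to $y$. With $\varphi=[x]+[y]$ we have $\Delta=2\varphi-(a_1+a_2+b_1+b_2)$. Let $t$ be the $k$-th smallest value of $\varphi$ on $X$, so that $\max_A\varphi=t\le\min_B\varphi$.

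Suppose $a_1<b_1$. Both clusters have at least two points, so $A$ has a point with $x>a_1$ and $B$ has one with $x<b_1$. Hence $a_1+a_2<t<b_1+b_2$. The same argument applies if $a_2<b_2$.

We claim that
$$\{\varphi\le t\}=(\{s\le t\}\cap R_1\cap R_2)\cup T_1\cup T_2,\tag{2}$$
where
$$(R_1,T_1)=\begin{cases}(\{x\le t-a_2\},\emptyset)&\text{if }t<b_1+a_2,\\(X,\{y\le t-b_1\})&\text{otherwise,}\end{cases}$$
$$(R_2,T_2)=\begin{cases}(\{y\le t-a_1\},\emptyset)&\text{if }t<a_1+b_2,\\(X,\{x\le t-b_2\})&\text{otherwise.}\end{cases}$$
Indeed, the right side of (2) is $\{\psi\le t\}$, where $\psi$ depends on which of the two conditions on $t$ hold:

- both: $\psi=\max(x,a_1)+\max(y,a_2)$;
- only the first: $\psi=x+[y]$;
- only the second: $\psi=[x]+y$;
- neither: $\psi=\min(x,b_1)+\min(y,b_2)$.

In each case, wherever $\psi\neq\varphi$ we have either $\psi>\varphi>t$ or $\psi<\varphi\le t$. This proves (2).

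Now apply (2) to values slightly below $t$. It follows that $\{\varphi<t\}$ is given by the same formula with open half-planes, and with the case conditions $t\le b_1+a_2$ and $t\le a_1+b_2$.

We enlarge $\{\varphi<t\}$ to $\{\varphi\le t\}$ as follows. First close the half-plane $s<t$. If $t\ne b_1+a_2$, close the half-plane occurring in $(R_1,T_1)$. If $t=b_1+a_2$, move the boundary of $R_1$ to the right until $R_1=X$. Then let $T_1$ grow from $\emptyset$ to $\{y\le t-b_1\}$ by moving a horizontal line upwards. Treat $(R_2,T_2)$ symmetrically.

By general position the set gains at most one point at a time. We stop when it has $k$ points. By Lemma 1 it is optimal, with centroids $a,b$, and we rename it $A$. At this moment $(R_1,T_1)$ is of one of two kinds:

1. $(\{x\prec u\},\emptyset)$ with $u\ge t-a_2$, where equality holds unless $t=b_1+a_2$;
2. $(X,\{y\prec u'\})$ with $u'\le t-b_1$, where equality holds unless $t=b_1+a_2$.

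The same holds for $(R_2,T_2)$ with the coordinates exchanged. Call its threshold $v$.

Kinds $(1,1)$ give (C), since $v\ge t-a_1>a_2$. Kinds $(1,2)$ give (S), since $v\le t-b_2\le t-a_2$. Kinds $(2,1)$ become $(1,2)$ when the coordinates are exchanged. For kinds $(2,2)$, apply $p\mapsto-p$ and exchange the clusters. This replaces $(a,b,t)$ by $(-b,-a,-t)$ and gives kinds $(1,1)$, with thresholds $-v$ and $-u'$. □

We now pass to ranks. For any integer $l$, let $P_l$ be the $l$ points with smallest $s$, and let $Q_l=X\setminus P_l$. Here and below, asking for at most zero points of a set gives $\emptyset$, and asking for more points than it has gives the whole set. For $z=(l,e,j)\in\mathbb Z^3$ define
$$A(z)=(E\setminus F)\cup J,$$
where

- $E$ consists of the $e$ leftmost points of $P_l$;
- $F$ consists of the $-j$ topmost points of $P_l$;
- $J$ consists of the $j$ leftmost points of $Q_l$.

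Let $H$ be four times the largest absolute value of a coordinate. Write $x(S,i)$ and $y(S,i)$ for the $i$-th smallest abscissa and ordinate in $S$, and $s_l$ for the $l$-th smallest value of $s$ on $X$. These are $-H$ if the index is at most $0$, and $H$ if it is too large. Write $\bar x(S,i)$ for the $i$-th largest abscissa, with value $H$ if $i\le0$ and $-H$ if $i>|S|$. Define
$$G_1(l,e,\mu)=x(P_l,e)+y(P_l,\mu)-s_l,$$
$$G_2(l,e,\mu)=\bar x(Q_l,\lfloor n/2\rfloor-\mu)+y(P_l,\mu)-s_l.$$
As $l$ increases, $P_l$ grows and $Q_l$ shrinks. So *both functions are nonincreasing in $l$ and nondecreasing in $e$ and $\mu$*.

**Lemma 2.** *The set $A$ of Theorem 1 equals $A(l,e,j)$ for integers $l,e,j$ with $0\le l,e\le n$. Moreover, there are an integer $\mu\in[0,n]$ and $G\in\{G_1,G_2\}$ such that*
$$0\le j-(2\mu+e-2l)\le4,\tag{3}$$
$$G(l+2,e-2,\mu-2)<0\le G(l-2,e+2,\mu+2).\tag{4}$$

*Proof.* In case (S) we have $v\le u$, so we may assume $\{x\prec v\}\subseteq\{x\prec u\}$. Put
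$$P=P_l=\{s\prec t\},\quad Q=Q_l,\quad E=P\cap\{x\prec u\},\quad e=|E|,\quad D=P\setminus E.$$
Points of $D$ have $s\le t$ and $x\ge u\ge t-a_2$, hence $y\le a_2$.

In case (S) let $J=Q\cap\{x\prec v\}$, $F=\emptyset$ and $j=|J|$. Points of $J$ have $x\le t-a_2$ and $y\ge a_2$. In case (C) let $F=P\setminus\{y\prec v\}$, $J=\emptyset$ and $j=-|F|$. Points of $F$ have $y>a_2$, so $F\subseteq E$. In both cases $A=A(l,e,j)$ and $|A|=e+j$.

Let $\mu=|P\cap\{y<a_2\}|$. At most one point of $D$ has $y=a_2$, so $|A\cap\{y<a_2\}|$ is $\mu-(l-e)$ or one more. By (M), $0\le e+j-2(\mu-l+e)\le4$, which is (3).

For (4), note that $H$ exceeds $|t|$, $|a_2|$, $|b_1|$ and $|t-a_2|$. Hence
$$s_l\le t\le s_{l+1},\qquad y(P,\mu)<a_2\le y(P,\mu+1).$$

*Case $u=t-a_2$.* Here $x(P,e)\le u\le x(P,e+1)$. Therefore $G_1(l+1,e,\mu)<0\le G_1(l,e+1,\mu+1)$, and (4) follows by monotonicity.

*Case $b_1=t-a_2$.* Let $\nu=|Q\cap\{x>b_1\}|$ and $Z=\{y<a_2\}\cup\{x>b_1\}$. In $P$, the condition $x>b_1$ implies $y<a_2$. In $Q$, the condition $y<a_2$ implies $x>b_1$. Thus $|Z|=\mu+\nu$.

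The sets $J$ and $F$ do not meet $Z$, and points of $D$ have $x\ge b_1$. Consequently
$$Z\cap A=A\cap\{y<a_2\},\qquad B\cap\{x>b_1\}\subseteq Z\cap B\subseteq B\cap\{x\ge b_1\}.$$
By (M), $n/2-2\le\mu+\nu\le n/2+1$. Hence $\lfloor n/2\rfloor-(\mu+2)\le\nu$ and $\lfloor n/2\rfloor-(\mu-2)\ge\nu+1$. Since $\bar x(Q,\nu+1)\le b_1<\bar x(Q,\nu)$, we get $G_2(l+1,e,\mu-2)<0\le G_2(l,e,\mu+2)$. Again (4) follows. □

## 4 Walks through the bipartitions

In this section we cover the triples of Lemma 2 by few cubes, and show how to move from one cube to the next. Fix an integer $r$ with $1\le r\le n$, and put $\rho=14r$.

There is one *walk* for each $G\in\{G_1,G_2\}$ and each multiple $c$ of $r$ in $[-2n,n]$. It starts at $(\lambda,m)=(0,0)$ and makes $4n$ steps. A step increases $m$ by one if $G(\lambda,m+c,m)<0$, and increases $\lambda$ by one otherwise. The *anchor* of position $(\lambda,m)$ is the triple
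$$(\lambda,\ m+c,\ 3m-2\lambda+c).$$
The positions reached after $0,r,2r,\dots$ steps are *checkpoints*. There are $O(n/r)$ walks and $O(n^2/r^2)$ checkpoints.

**Lemma 3 (Covering).** *The triple $(l,e,j)$ of Lemma 2 differs from the anchor of some checkpoint by at most $\rho$ in each coordinate.*

*Proof.* Take the function $G$ of Lemma 2 and the multiple $c$ of $r$ with $0\le e-\mu-c<r$. By (4) and monotonicity, the corresponding walk

- increases $m$ whenever $\lambda=l+2$ and $m\le\mu-2$;
- increases $\lambda$ whenever $m=\mu+r+1$ and $\lambda\le l-2$.

So it cannot leave the region $\lambda\le l+2$, $m\le\mu+r+1$ without first visiting the rectangle $[l-2,l+2]\times[\mu-2,\mu+r+1]$. It starts in that region and leaves it within $2n+r+4\le4n$ steps.

The last checkpoint up to this visit satisfies $|\lambda-l|\le r+1$ and $|m-\mu|\le r+1$. Hence $|m+c-e|\le2r$. By (3), the third coordinate $2m+(m+c)-2\lambda$ of its anchor differs from $j$ by at most $6r+8\le\rho$. □

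To follow a walk we use *sorted lists*. Such a list holds a subset of $X$, ordered by $x$ or by $y$, as a van Emde Boas tree [10] on the ranks $1,\dots,n$. It takes $O(n)$ space and supports insertion, deletion, predecessor and successor in $O(\log\log n)$ time.

A *finger* is an integer $i$ together with a pointer to the $i$-th element of the list, or to the nearest end if $i$ is out of range. After an update of the list, or a unit change of $i$, a finger is restored by $O(1)$ operations.

**Lemma 4.** *Once $X$ is sorted, a walk can be executed in $O(n\log\log n)$ time and $O(n)$ space. At each position, with anchor $z=(l,e,j)$, the following are available:*

- *the weight $w(A(z))$;*
- *sorted lists of $P_l$ and $Q_l$, with fingers at the boundaries of $E$, $F$ and $J$;*
- *sorted lists of $A(z)$ and $X\setminus A(z)$, with fingers at their middle elements.*

*Proof.* Keep each of the four sets in both orders, with further fingers at the order statistics occurring in $G$. Then $G$ is evaluated in constant time. Initialization takes $O(n\log\log n)$ time.

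A step amounts to $O(1)$ unit changes of $l,e,j$. A unit change alters each of $E,F,J$ by at most two points: the point entering or leaving $P_l$, and a point at or next to a finger. Membership in $A(z)$ is tested by comparison with the fingers. Thus each step causes $O(1)$ list updates.

In (1), an insertion or deletion changes only the coefficients of the point concerned and of $O(1)$ points near the middle fingers. So the weight is maintained within the same time. □

## 5 Comparing the weights of nearby bipartitions

Fix a checkpoint with anchor $z_0=(l_0,e_0,j_0)$, and let $\mathcal C$ be the cube of all $z\in\mathbb Z^3$ with $\|z-z_0\|_\infty\le\rho$. We want a best $z\in\mathcal C$ for each value of $|A(z)|$. Although $\mathcal C$ has $\Theta(r^3)$ elements, we shall spend time almost linear in $r$.

Write $P=P_{l_0}$, $Q=Q_{l_0}$, $A_0=A(z_0)$ and $B_0=X\setminus A_0$. Every $p\in X$ has eight *offsets*. The first four are
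$$o_0(p)=|\{s\le s_p\}|-l_0,\qquad o_1(p)=|P\cap\{x<x_p\}|-e_0,$$
$$o_2(p)=|P\cap\{y>y_p\}|+j_0,\qquad o_3(p)=|Q\cap\{x<x_p\}|-j_0.$$
The other four are $\beta^x_{A_0}(p)$, $\beta^y_{A_0}(p)$, $\beta^x_{B_0}(p)$ and $\beta^y_{B_0}(p)$.

Let $U$ consist of

- the points with $|o_0|\le\rho$;
- the points of $P$ with $|o_1|\le2\rho$ or $|o_2|\le2\rho$;
- the points of $Q$ with $|o_3|\le2\rho$.

Then $|U|\le14\rho+4\le\kappa$, where $\kappa=18\rho$. Let $V$ consist of $U$ and of the points whose $\beta^x$ or $\beta^y$, taken in their own cluster $A_0$ or $B_0$, has absolute value at most $\kappa$. Then $|V|=O(r)$.

Number the points of $V$ by increasing $s$, and let $\xi\in\mathbb R^{2|V|}$ list their coordinates. The *type* $\tau$ of the checkpoint records the orders of $V$ by $x$ and by $y$, and the eight offsets of each point of $V$, truncated to $[-\kappa-1,\kappa+1]$. It takes $O(r\log r)$ bits.

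The set $V$ and its type are computed in $O(r\log\log n+r\log r)$ time. For this, list $O(r)$ elements around each finger of Lemma 4 and around position $l_0$ of the $s$-order. These windows contain $V$, and each truncated offset is found by binary search in one of them.

**Lemma 5 (Locality).** *For $z\in\mathcal C$, the sets $A(z)$ and $A_0$ differ only within $U$. The type $\tau$ and the vector $z-z_0$ determine $|A(z)|-|A_0|$, as well as a linear form $f_z$ with coefficients in $\{-1,0,1\}$ such that*
$$w(A(z))=w(A_0)+f_z(\xi)-f_{z_0}(\xi).\tag{5}$$

*Proof.* Let $z=(l,e,j)$. We have $p\in P_l$ if and only if $o_0(p)\le l-l_0$. So $P_l$ and $P$ differ in at most $\rho$ points, all in $U$. For $i=1,2,3$, let $\delta_i(p)$ be the change in the count defining $o_i(p)$ when $P,Q$ are replaced by $P_l,Q_l$. Then $|\delta_i(p)|\le\rho$, and
$$\begin{aligned}
p\in E&\iff p\in P_l\ \text{ and }\ o_1(p)+\delta_1(p)<e-e_0,\\
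p\in F&\iff p\in P_l\ \text{ and }\ o_2(p)+\delta_2(p)<j_0-j,\\
p\in J&\iff p\in Q_l\ \text{ and }\ o_3(p)+\delta_3(p)<j-j_0.
\end{aligned}$$
For $p\notin U$ these conditions do not depend on $z$. For $p\in V$ they are decided by $\tau$ and $z-z_0$: the $\delta_i(p)$ depend only on the orders within $V$, and truncation affects only offsets too large to matter. This proves the claims about $A(z)$ and its size.

Passing from $A_0,B_0$ to $A(z),X\setminus A(z)$ moves only points of $U$, so each $\beta$ changes by at most $\kappa$. Hence a point outside $V$ keeps both its cluster and its coefficients in (1). For a point of $V$, the changes of the $\beta$'s, and therefore their new signs, are determined by $\tau$ and $z-z_0$. Let $f_z$ be the contribution of $V$ to (1), summed over both clusters. Then (5) follows. □

The forms $f_z$ are dense, but they can be evaluated quickly.

**Lemma 6.** *There are $O(r\log^2r)$ partial sums of entries of $\xi$, computable with $O(r\log^2r)$ additions, such that each $f_z(\xi)$ is a signed sum of $O(\log^2r)$ of them. All the formulas involved can be derived from $\tau$ in time polynomial in $r$.*

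*Proof.* Membership in $A(z)$ is decided by comparing $x,y,s$ with $O(1)$ thresholds. Within a cluster, the signs in (1) are decided by comparing $x$ and $y$ with the medians. So $O(1)$ cuts in the three orders split $V$ into $O(1)$ boxes, on each of which the coefficients of $f_z$ are constant. Such cuts can be found from $\tau$ by exhaustive search.

We use the range tree decomposition [5]. For each dyadic interval of the $x$-order of $V$ and each dyadic interval of its $y$-order, list by increasing $s$ the points lying in both. Store the prefix sums of their abscissae and of their ordinates. Each point occurs in $O(\log^2r)$ lists. The sum of a coordinate over a box is a sum of $O(\log^2r)$ differences of prefix sums. □

To find the minima we rely on the following result.

**Theorem 2 (Kane, Lovett and Moran [14, Corollary 1.9]).** *Let $\mathcal H\subset\mathbb Z^q$ be a finite set of vectors with entries of absolute value at most $b$. There is a deterministic decision tree of depth $O(q\log(qb)\log|\mathcal H|)$ that, for every $\xi\in\mathbb R^q$, determines the signs of $\langle h,\xi\rangle$ for all $h\in\mathcal H$. Each query asks for the sign of $\langle h,\xi\rangle$ or of $\langle h-h',\xi\rangle$, with $h,h'\in\mathcal H$.*

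**Proposition 1.** *For each type one can build a table in $2^{O(r\log^3r)}$ time and space with the following property. At any checkpoint of that type, a minimum-weight $A(z)$ with $z\in\mathcal C$, and its weight, are found for all occurring sizes in $O(r\log^4r)$ total time.*

*Proof.* Apply Theorem 2 to $\mathcal H=\{f_z-f_{z'}:z,z'\in\mathcal C\}$. Here $q=O(r)$, $b=2$ and $|\mathcal H|=O(r^6)$. So a tree of depth $O(r\log^2r)$ determines the order of all the values $f_z(\xi)$.

We find such a tree by exhaustive search, trying depths $1,2,\dots$ in turn. At a node, test by linear programming whether the answers given so far determine all the signs. If they do not, try each of the $O(r^{12})$ queries and recurse on its feasible answers. The linear programs have size polynomial in $r$ and do not involve $\xi$. The search therefore takes $r^{O(r\log^2r)}=2^{O(r\log^3r)}$ time.

Store at each internal node the formula of Lemma 6 for its query, which involves at most four forms $f_z$. The difference $|A(z)|-|A_0|$ lies in $[-\kappa,\kappa]$. For each value it takes, store at each leaf a minimizing $z-z_0$ and the formula for $f_z-f_{z_0}$.

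At a checkpoint, compute the partial sums and descend the tree, at cost $O(\log^2r)$ per query. Then evaluate (5) for the $O(r)$ triples stored at the leaf. □

## 6 Main algorithm

We now combine the previous sections. Set
$$r=\max\{2,\lfloor\gamma\log n/(\log\log n)^3\rfloor\},$$
where $\gamma>0$ is a constant. There are $2^{O(r\log r)}$ types. For small enough $\gamma$, their tables take $O(\sqrt n)$ time and space altogether, and a type fits in $O(1)$ words and can index an array. Each table is built when its type first occurs.

```
Procedure All-sizes(X)
begin
    Best[k] := infinity for k = 1, ..., floor(n/2)
    compute Best[1] and Sol[1] by trying every point
    for each of the 8 symmetries g of the square do
        sort g(X) by x, by y and by x+y
        for each walk on g(X) do
            follow the walk (Lemma 4), and at each checkpoint do
                compute V and its type
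                for each triple z returned by Proposition 1 do
                    k := min(|A(z)|, n - |A(z)|)
                    if k >= 2 and w(A(z)) < Best[k] then
                        Best[k] := w(A(z)) ; Sol[k] := (g, z)
    return (Best, Sol)
end
```

**Theorem 3.** *The full 2-SCC-2 problem under the $\ell_1$-norm can be solved deterministically in $O(n^2(\log\log n)^7/\log n)$ time and $O(n)$ space, in the model and with the output convention of Section 2.*

*Proof.* Size 1 takes $O(n\log n)$ time: delete and reinsert each point in the sorted lists of $X$, updating (1).

Let $k\ge2$. Every value stored in $\mathrm{Best}[k]$ is the weight of a bipartition with sizes $k$ and $n-k$. By Theorem 1 and Lemmas 2 and 3, for some symmetry, the cube of some checkpoint contains an optimal such bipartition. At that checkpoint Proposition 1 returns a triple of weight $\mathrm{OPT}(k)$. Given $(g,z)$ and the sorted orders, the two clusters are listed in $O(n)$ time.

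The walks cost $O((n^2/r)\log\log n)$ in total. Each of the $O(n^2/r^2)$ checkpoints costs $O(r\log\log n+r\log^4r)$. The running time is thus $O((n^2/r)(\log\log n)^4)$, which is the stated bound. Only one walk is stored at a time, so the space is $O(n)$. □

Taking a minimum over $k$ gives the same bounds for the unconstrained problem and for any set of admissible sizes. In dimension $d$, trying all pairs of centroids with linear time per pair costs order $n^{2d+1}$. Theorem 3 improves this as well.

**Corollary 1.** *For fixed $d\ge3$, the optimal 2-clustering weights for all sizes in $\mathbb R^d$ under the $\ell_1$-norm can be computed in $O(n^{2d}(\log\log n)^7/\log n)$ time and $O(n)$ space. Afterwards, an optimal bipartition of any given size can be listed in $O(n\log n)$ time.*

*Proof.* Centroid coordinates can be chosen among input coordinates. Try all $n^{2d-2}$ choices of $a_i,b_i$ for $i\ge2$, and put $\delta_p=\sum_{i\ge2}(|p_i-a_i|-|p_i-b_i|)$. Up to a known constant, it remains to minimize for each $k$
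$$W_1(A)+W_1(X\setminus A)+\sum_{p\in A}\delta_p\qquad(|A|=k),\tag{6}$$
where $W_1$ is the weight of the first coordinates alone.

Choose $M>\max_p|2p_1|$ and $L>2\sum_p|\delta_p|+7nM$. Form a planar instance from the points $(\delta_p,2p_1)$, $n$ copies of each of $(-L,\pm M)$, and $2n$ copies of each of $(L,\pm M)$. Ask for a cluster of size $2n+k$, where $1\le k<n$. Call a bipartition *proper* if this cluster contains all added points on the left and none on the right.

For a proper bipartition the abscissae of the centroids are $-L$ and $L$. Its weight is twice (6) plus a known constant, and is at most $nL+\sum|\delta_p|+7nM$.

For any other bipartition, replace all $\delta_p$ by $0$ and take the abscissae of the centres in $\{-L,0,L\}$. There are three cases.

- One of $\pm L$ is not used. Then the cost is at least $2nL$.
- The larger cluster uses $-L$. It contains more than $n$ added points on the right, so the cost exceeds $2nL$.
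- The smaller cluster uses $-L$ and the larger uses $L$. Some added point is misplaced, so the cost is at least $(n+2)L$.

The true weight is thus at least $(n+1)L-\sum|\delta_p|$, and optimal bipartitions are proper. Apply Theorem 3 to each planar instance. For each $k$ keep the best choice of the $a_i,b_i$ together with its description. □

## 7 Reductions from convolution problems

In this section we show what a polynomially faster algorithm would imply. Let $N,M\ge1$, and let $f_0,f_1,f_2,f_3,g$ map $\{0,\dots,N\}$ to $\{0,\dots,M\}$. For integers $i,j\ge0$ with $i+3j\le N$ put
$$\Phi(i,j)=f_0(i)+f_1(i+j)+f_2(i+2j)+f_3(i+3j)+g(j).$$

**Theorem 4.** *With $O(N)$ arithmetic operations one can construct an integer $w_0$ and a multiset of $n=606N$ points, with integer coordinates of absolute value $O(NM)$, such that*
$$\mathrm{OPT}(200N+4m)=w_0+4\min_{i+2j=m}\Phi(i,j)\qquad(0\le m\le N).$$
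*Moreover, the unconstrained optimum is $w_0+4\min\Phi$.*

*Proof.* Extend the five functions by $0$ to all other rational arguments. Let $C=5M+1$, and define on $\mathbb Z$
$$\begin{aligned}
F_1(m)&=8Cm^2+f_0(m),&F_2(m)&=16Cm^2+g(m),&F_3(m)&=8Cm^2+f_3(m),\\
F_4(m)&=2Cm^2-f_2(m/2),&F_5(m)&=3Cm^2,&F_6(m)&=2Cm^2-f_1(m/2).
\end{aligned}$$
Their second differences are at least $4C-2M>0$, so the differences $\nabla F(m)=F(m)-F(m-1)$ are increasing. Put
$$\Psi(i,j,l)=F_1(i)+F_2(j)+F_3(l)-F_4(i+j+l)-F_5(j+l-i)-F_6(i+l-j).$$
Expanding the squares gives
$$\Psi=C(l-i-3j)^2+f_0(i)+f_1\!\left(\tfrac{i+l-j}2\right)+f_2\!\left(\tfrac{i+j+l}2\right)+f_3(l)+g(j).\tag{7}$$
So, for $0\le i,j,l\le N$, we have $\Psi=\Phi(i,j)<C$ if $l=i+3j$, and $\Psi\ge C$ otherwise.

*The points.* Let $K=100N$. Each point is a *site* plus a displacement, as listed below.

| Group | Site | Displacements |
|---|---|---|
| $X_a$ | $a=(0,0)$ | $(2\nabla F_4(m),2\nabla F_5(m))$, $-K<m\le K$ |
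| $X_b$ | $b=(4\Lambda,2\Lambda)$ | $(0,2\nabla F_6(m))$, $N-2K<m\le N+2K$ |
| $X_1$ | $(3\Lambda,-\Lambda)$ | two copies of $(\nabla F_1(m),0)$, $1\le m\le N$ |
| $X_2$ | $(\Lambda,3\Lambda)$ | two copies of $(\nabla F_2(m),0)$, $1\le m\le N$ |
| $X_3$ | $(2\Lambda,\Lambda)$ | two copies of $(\nabla F_3(m),0)$, $1\le m\le N$ |

Here $\Lambda=O(NM)$ is 100 times the largest norm of a displacement. Each of the last three sites is equidistant from $a$ and $b$, and differs from both by at least $\Lambda$ in each coordinate.

Call a bipartition *regular* if, for some $0\le i,j,l\le N$, one cluster consists of $X_a$ and the leftmost $2i$, $2j$, $2l$ points of $X_1,X_2,X_3$. Call centres $a+\alpha$ and $b+\beta$ *near* if $\|\alpha\|,\|\beta\|\le\Lambda/2$.

*Some optimum is regular, with near centres.* Consider the size $2K+2h$ with $0\le h\le3N$, or the unconstrained problem. With centres $a,b$, a regular bipartition costs at most $24N\Lambda+n\Lambda/100<31N\Lambda$. If no centroid were within $\Lambda/2$ of $a$, the group $X_a$ alone would cost at least $98N\Lambda$. The same holds for $b$. So an optimum has near centres.

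In the constrained case, the cluster centred near $a$ is the one of size $2K+2h$. Otherwise it would have at least $4K$ points, including $194N$ points of $X_b$ at distance more than $5\Lambda$ from its centre.

For near centres, the function $\Delta$ of Lemma 1 is below $-4\Lambda$ on $X_a$ and above $4\Lambda$ on $X_b$. On $X_1\cup X_2\cup X_3$ it has absolute value at most $2\Lambda$, and it increases with $m$ within each group. Order the points by $\Delta$, keeping the two copies of a point adjacent. Then the first $2K+2h$ points define a regular bipartition, and so does $\{\Delta\le0\}$. These are optimal in the constrained and unconstrained case, respectively.

*The cost of a regular bipartition.* For near centres, the groups $X_1,X_2,X_3$ contribute a constant plus
$$\begin{aligned}
&4\big(F_1(i)+F_2(j)+F_3(l)\big)-2(i+j+l)\alpha_1-2(j+l-i)\alpha_2\\
&\qquad+2(3N-i-j-l)\beta_1-2(i+l-j-N)\beta_2 .
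\end{aligned}$$
If $\nabla F$ is increasing and $q,m_0,K'$ are integers with $|q-m_0|<K'$, then
$$\min_\eta\Big(\sum_{m=m_0-K'+1}^{m_0+K'}|2\nabla F(m)-\eta|-2(q-m_0)\eta\Big)=2F(m_0+K')+2F(m_0-K')-4F(q).$$
To see this, bound the terms with $m\le q$ from below by $\eta-2\nabla F(m)$, and the others by $2\nabla F(m)-\eta$. Then $\eta$ cancels, and equality holds at $\eta=2\nabla F(q)$.

Add the costs of $X_a$ and $X_b$, and apply this identity to $\alpha_1$, $\alpha_2$ and $\beta_2$. The terms in $\beta_1$ have minimum $0$, attained at $\beta_1=0$. The minimizing centres are near. So the least cost over near centres is $w_0+4\Psi(i,j,l)$, where $w_0$ is an explicit constant.

It follows that $\mathrm{OPT}(2K+2h)=w_0+4\min_{i+j+l=h}\Psi$, and that the unconstrained optimum is $w_0+4\min\Psi$. For $h=2m$ with $m\le N$, the triple $(m,0,m)$ has $\Psi<C$. By (7), the minima are therefore attained with $l=i+3j$. In that case $i+j+l=2m$ means $i+2j=m$. □

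Repeated points are not essential. Multiply all coordinates by $4n^2$ and add $(h,0)$ to the $h$-th point. The points become distinct and each scaled weight changes by at most $n^2$, so the original optima are recovered by rounding.

**Corollary 2.** *Let $1\le\omega\le2$. An $O(n^\omega)$ algorithm for unconstrained $\ell_1$ 2-clustering in the plane detects nontrivial 4-term arithmetic progressions in a subset of $\{0,\dots,N\}$ in $O(N^\omega)$ time. An $O(n^\omega)$ algorithm for the full version also computes, in $O(N^\omega)$ time, the $(\min,+)$-convolution of two sequences of $N$ polynomially bounded integers.*

*Proof.* For progressions, let each $f_h$ be the indicator of the complement of the set, and let $g$ be the indicator of $\{0\}$. Then $\min\Phi=0$ if and only if a nontrivial progression exists.

For convolution, shift the sequences $(u_i)_{0\le i<N}$ and $(v_j)_{0\le j<N}$ into a range $[0,M_0]$. Use Theorem 4 with $5N$ in place of $N$. Set $f_0(2i)=u_i$ and $g(j)=v_j$, let all other values of $f_0$ and $g$ be $2M_0+1$, and let $f_1=f_2=f_3=0$. For $0\le m\le2N-2$ we then have $\min_{i+2j=2m}\Phi(i,j)=\min_{i+j=m}(u_i+v_j)$. □

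## 8 Conclusions

We have shown that optimal planar $\ell_1$ 2-clusterings for all cluster sizes can be computed in $o(n^2)$ time and linear space. The tables in Section 5 are large unless $r$ is tiny, so the improvement is asymptotic and we make no claim about practical performance.

Whether $O(n^{2-\varepsilon})$ time is possible remains open. By Corollary 2, such an algorithm would also solve progression detection and $(\min,+)$-convolution within that time. The recent algorithms for those problems [1, 2] exploit linear relations among indices. Our candidates lie along the sign changes of $G_1$ and $G_2$, which are monotone but need not be linear, and we do not know how to apply those methods to them.
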